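# Exact worst-case guarantees on the objective value for the scenario approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the objective value bounds of Wang and Jungers can be improved. With $d$ decision variables and $N$ samples, these bounds fail with probability at most $d(1-\epsilon)^N$, where $\epsilon$ is the least mass of a ball whose radius is set by the accuracy. If only the value function is assumed Lipschitz, we construct convex programs showing that their inclusion–exclusion refinement is optimal for uniform sampling on a sphere, whenever $d$ disjoint balls fit. Under Slater's condition and Lipschitz constraints, we show that the worst-case failure probability is exactly $(1-\epsilon)^N$ for every $d$, once this number is below a threshold. This holds for uniform sampling on a sphere of any dimension, with an absolute threshold. It also holds at small radii for every density bounded above and below on a convex body of dimension at least two, with a threshold depending on the distribution. The thresholds given by the proof are very small and are not computed. Examples show that both a threshold and a condition on the distribution are needed.

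## I. Introduction

The scenario approach replaces the infinitely many constraints of a robust convex program by a random sample [3]. For the violation probability of the sampled solution, the worst case is known exactly: the bound of Campi and Garatti [4] is attained by fully supported problems. Here we seek an equally exact answer for the objective value.

Mohajerin Esfahani, Sutter and Lygeros [5], building on [6], derived objective value bounds from the violation probability. Wang and Jungers [1] improved on this route by sensitivity analysis; see also their journal paper [2]. They observed that $d$ constraints determine the robust value, so it suffices to sample near each of them. This gives the failure probability $d(1-\epsilon)^N$ and an inclusion–exclusion refinement $\Phi(\epsilon;d,N)$. They prove their bound for Lipschitz value functions, and then specialize it to Lipschitz constraints with a Slater point. Bounds free of $d$ are known for the violation probability under margin conditions [7], but that is a different quantity.

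We fix the sampling distribution and ask for the worst program under each of the two hypotheses. We make two contributions.

First, for Lipschitz value functions, the worst case is the largest probability that one of $d$ balls receives no sample. For uniform sampling on a sphere with room for $d$ disjoint balls, this equals $\Phi(\epsilon;d,N)$. No improvement is then possible (Theorem 2).

Second, for Lipschitz constraints with a Slater point, the factor $d$ can be replaced by exactly $1$, and by nothing smaller, at all sufficiently high confidence levels (Theorem 3). We prove this for uniform sampling on spheres and, at small radii, for densities bounded above and below on convex bodies of dimension at least two. In this range, programs with one variable are already the worst.

The second result rests on an extremal property of random points. Among all weighted averages of distances to the nearest sample, a single distance has the heaviest far tail. Results of this kind for independent gamma variables are due to Bock, Diaconis, Huffer and Perlman [8] and to Székely and Bakirov [9]. Our distances can be arbitrarily strongly dependent. The usual convexity bound for dependent sums [10] loses a constant factor, so we use a geometric comparison that loses nothing.

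Section II recalls the setting. Section III expresses both worst cases through distances to the sample. Section IV proves the exact bound, and Section V gives two examples on its hypotheses.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $u_+=\max(u,0)$. Probability and expectation for $n$ i.i.d. samples from $\mathbb P$ are $\mathbb P^n$ and $\mathbb E_n$. We write $\mathbb E_n[F;A]$ for $\mathbb E_n[F\mathbf 1_A]$. Numbered statements of [1] refer to its arXiv version.

## II. Preliminaries

Let $\Delta\subset\mathbb R^m$ be compact with diameter $D$, and let $\mathbb P$ be a Borel probability measure on $\Delta$. The robust convex program (RCP) is
$$
J^\star=\min\{c^\top x:\ x\in X,\ f(x,\delta)\le0\ \ \forall\delta\in\Delta\}.
$$
For $\omega=(\delta_1,\dots,\delta_N)$, let $g_N(\omega)$ be the optimal value when only these $N$ constraints are kept. We always make the first assumption below, together with one of the other two.

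**Assumption 1.** The set $X\subset\mathbb R^d$ is compact and convex, $f$ is lower semi-continuous and convex in $x$, and the RCP is feasible.

**Assumption 2** (Lipschitz value function). For all $\omega,\omega'\in\Delta^d$, $|g_d(\omega)-g_d(\omega')|\le L_g\max_i\|\delta_i-\delta_i'\|$.

**Assumption 3** (Lipschitz constraints, Slater point). Each $f(x,\cdot)$ is $L_\delta$-Lipschitz, and $\sup_\delta f(x_0,\delta)<0$ for some $x_0\in X$. We put
$$
L_{SP}=\frac{\min_{x\in X}c^\top x-c^\top x_0}{\sup_\delta f(x_0,\delta)}.
$$

For a radius $r>0$, we write throughout
$$
R(y)=\min_j\|\delta_j-y\|,\qquad
\epsilon=\inf_{z\in\Delta}\mathbb P\{\|\delta-z\|\le r\},\qquad
\beta=(1-\epsilon)^N .
$$
Thus $\sup_{z\in\Delta}\mathbb P^N\{R(z)>r\}=\beta$.

**Theorem 1** ([1, Lemma 4 and Proposition 2]). Under Assumptions 1 and 2, there are $y_1,\dots,y_d\in\Delta$ with $g_d(y_1,\dots,y_d)=J^\star$, and every sample satisfies
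$$
J^\star-g_N\le L_g\max_iR(y_i).
$$
Assumptions 1 and 3 imply Assumption 2 with $L_g=L_{SP}L_\delta$.

With $\Delta$, $\mathbb P$, $d$, $N$ and $r$ fixed, define
$$
W_{\rm val}=\sup\mathbb P^N\{J^\star-g_N>L_gr\},\qquad
W_{\rm con}=\sup\mathbb P^N\{J^\star-g_N>L_{SP}L_\delta r\}.
$$
The first supremum is over programs satisfying Assumptions 1 and 2. The second is over programs satisfying Assumptions 1 and 3.

Theorem 1 and a union bound give $W_{\rm con}\le W_{\rm val}\le d\beta$, which is the content of [1, Theorem 2 and Corollary 2]. For $d\epsilon\le1$, [1, Remark 5] replaces $d\beta$ by
$$
\Phi(\epsilon;d,N)=\sum_{i=1}^d(-1)^{i-1}\binom di(1-i\epsilon)^N .
$$
This is the probability that the sample misses at least one of $d$ disjoint sets of mass $\epsilon$.

## III. Worst-case objective value performance

### A. Lipschitz value functions

The following lemma is stated in [1, Remark 5]. We include a short proof.

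**Lemma 1.** Let $d\epsilon\le1$. Given $d$ sets, each of mass at least $\epsilon$, the sample misses at least one of them with probability at most $\Phi(\epsilon;d,N)$.

*Proof:* Write $F_n(j)=\Phi(\epsilon;j,n)$ for $0\le j\le d$, with $F_0(j)=\mathbf 1_{j\ge1}$. For disjoint sets of mass $\epsilon$, the increment $F_n(j)-F_n(j-1)$ is the probability of missing one given set and hitting $j-1$ given others. It is therefore non-negative and non-increasing in $j$. For integers $0\le k\le j$, this gives
$$
F_n(j-k)\le F_n(j)-k\,[F_n(j)-F_n(j-1)].
$$
We use induction on $n$. Given $j$ sets of mass at least $\epsilon$, the first sample hits a random number $k$ of them, with mean at least $j\epsilon$. The probability that $n+1$ samples miss some set is thus at most
$$
F_n(j)-j\epsilon\,[F_n(j)-F_n(j-1)]=F_{n+1}(j).\qquad\Box
$$

We now show that convex programs come arbitrarily close to equality in Theorem 1 for all samples at once.

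**Theorem 2.** For every $\Delta$, $\mathbb P$, $d$, $N$ and $r$,
$$
W_{\rm val}=\sup_{y_1,\dots,y_d\in\Delta}\mathbb P^N\{\max_iR(y_i)>r\}.\tag{1}
$$
If $\mathbb P$ is uniform on a sphere that contains $d$ disjoint caps of Euclidean radius $r$, then $W_{\rm val}=\Phi(\epsilon;d,N)\ge d\beta(1-d\beta/2)$.

*Proof:* Theorem 1 gives the upper bound in (1). Conversely, fix $y_1,\dots,y_d$ and $H>0$. Take the $d$ variables
$$
(t,x_1,\dots,x_{d-1})\in X=[-D,1]\times[-e^{HD},e^{HD}]^{d-1},
$$
and write $x_d=-\sum_{i<d}x_i$. Minimize $t$ with the constraint function
$$
f=\max_{1\le i\le d}\big\{e^{-Ht}+x_i-e^{H\|\delta-y_i\|}\big\}.
$$
Assumption 1 holds. The sampled constraints are $e^{-Ht}+x_i\le e^{HR(y_i)}$. Summing them bounds $t$ from below, and all of them can be made equalities within $X$. Hence
$$
g_N=-\frac1H\log\Big(\frac1d\sum_{i=1}^de^{HR(y_i)}\Big),\qquad J^\star=0 .
$$
Moving every sample by at most $u$ changes each $R(y_i)$, and hence $g_N$, by at most $u$. So Assumption 2 holds with $L_g=1$. Moreover,
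$$
J^\star-g_N\ge\max_iR(y_i)-\frac{\log d}{H}.
$$
Letting $H\to\infty$ proves (1).

On the sphere, every cap has mass $\epsilon$. Disjoint caps give the value $\Phi$, and Lemma 1 shows that no choice gives more. Finally, Bonferroni's inequality gives $\Phi\ge d\beta-\binom d2(1-2\epsilon)^N\ge d\beta-\binom d2\beta^2$. $\Box$

### B. Lipschitz constraints

Under Assumption 3, the maximum in (1) becomes a weighted average.

**Proposition 1.** For every $\Delta$, $\mathbb P$, $d$, $N$ and $r$,
$$
W_{\rm con}=\sup_\nu\ \mathbb P^N\Big\{\int R\,d\nu>r\Big\},\tag{2}
$$
where $\nu$ ranges over probability measures supported on at most $d$ points of $\Delta$. In particular, $W_{\rm con}\ge\beta$.

*Proof:* Take $y_1,\dots,y_d$ from Theorem 1. Slater's condition gives Lagrange multipliers $\mu_i\ge0$ such that
$$
J^\star\le c^\top x+\sum_i\mu_if(x,y_i)\qquad\forall x\in X;
$$
see [11, Section 28]. Taking $x=x_0$ gives $\sum_i\mu_i\le L_{SP}$, as in [5]. A minimizer $x_N$ of the sampled program satisfies $f(x_N,y_i)\le L_\delta R(y_i)$. Taking $x=x_N$ gives
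$$
J^\star-g_N\le L_\delta\sum_i\mu_iR(y_i).
$$
If all multipliers vanish, the gap is zero. Otherwise, normalizing them proves the upper bound in (2).

Conversely, let $\nu$ give weights $w_i>0$ to points $y_1,\dots,y_d$, with repetitions allowed. Take
$$
(t,x_1,\dots,x_{d-1})\in[-D,H]\times[-D,D]^{d-1},
$$
and define $x_d$ by $\sum_iw_ix_i=0$. Minimize $t$ with $f=\max_i\{x_i-t-\|\delta-y_i\|\}$.

Averaging the sampled constraints with the weights $w_i$, and arguing as in Theorem 2, gives $g_N=-\int R\,d\nu$ and $J^\star=0$. Here $L_\delta=1$, and the Slater point $(H,0,\dots,0)$ gives $L_{SP}=1+D/H$. Letting $H\to\infty$ proves (2). Point masses give $W_{\rm con}\ge\beta$. $\Box$

## IV. Exact bounds at high confidence

We now evaluate (2). Spreading a point mass can increase the average distance, because balls are curved. It can also decrease it, because different atoms may use different nearest samples. Both effects are of second order in the spread. We show that the second one wins when $N\epsilon$ is large.

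### A. Comparison with a single point

For a scale $\tau>0$, put
$$
\xi_z(\delta)=\frac{\|\delta-z\|^2-r^2}{\tau},\qquad Z_z=\min_j\xi_z(\delta_j).
$$
Then $\mathbb P^N\{Z_z>0\}\le\beta$. By Jensen's inequality, $\int R\,d\nu>r$ implies $\int Z_y\,d\nu(y)>0$.

In the next definition, $\tau$ is such that the shell $\{0<\xi_z\le1\}$ receives about one sample. The scale $a$ is the displacement of $z$ that changes $\xi_z$ by about one.

**Definition 1.** Let $\kappa,M\ge1$. The triple $(\mathbb P,r,N)$ is *$(\kappa,M)$-regular* if $\epsilon\le1/2$, $N\ge M$, and there are $\tau,a>0$ for which the following hold, (R1)–(R4) being required for all $y,z\in\Delta$.

- **(R1)** $N\,\mathbb P\{-u<\xi_z\le\min(u,1)\}\le\kappa u$ for all $u>0$.
- **(R2)** $\mathbb E_{N-1}(Z_z)_+^4\le\kappa\beta$.
- **(R3)** If $1\le K\le M$ and $\|y-z\|\ge Ka$, then $\mathbb P\{\min(\xi_y,\xi_z)\le0\}\ge\epsilon+K/(\kappa N)$.
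- **(R4)** If $\|y-z\|\le Ma$, there are Borel sets $\Delta^-,\Delta^+$ with two properties. For every interval $I\subset(0,1]$, $N\,\mathbb P\{\delta\in\Delta^\pm:\xi_z(\delta)\in I\}\ge|I|/\kappa$. For all $\delta\in\Delta^-$ and $\delta'\in\Delta^+$,
$$
(\xi_y-\xi_z)(\delta)-(\xi_y-\xi_z)(\delta')\ge\frac{\|y-z\|}{\kappa a}.
$$
- **(R5)** Let $\mu$ be a finitely supported probability measure on $\Delta$ with mean $b$, supported in a ball of radius $Ma$. There are $z\in\Delta$ and $\vartheta\in[1/2,1]$ such that $\|z-b\|\le a$ and, on $\Delta$,
$$
\int\xi_y\,d\mu(y)\le\vartheta\,\xi_z+\frac vM,\qquad v=\frac1{a^2}\int\|y-z\|^2d\mu(y).
$$

**Proposition 2.** For every $\kappa\ge1$ there is $M=M(\kappa)$ with the following property. If $(\mathbb P,r,N)$ is $(\kappa,M)$-regular, then every finitely supported probability measure $\nu$ on $\Delta$ satisfies
$$
\mathbb P^N\Big\{\int Z_y\,d\nu(y)>0\Big\}\le\beta .
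$$

*Proof:* Call this event $A$, and suppose that $\mathbb P^N(A)>\beta$. In this proof, $c$ and $C$ denote positive constants depending only on $\kappa$. We choose a small $\eta$, then $K_1$ and $K_2$, and finally $M$. Each is ultimately a function of $\kappa$ alone.

Let $n\in\{N-1,N\}$. By (R1), $\mathbb P^n\{Z_z>-2\}\le(1-\epsilon+2\kappa/N)^n$. Together with (R2), this gives $C_1=C_1(\kappa)\ge1$ such that
$$
\mathbb P^n\{Z_z>-2\}\le C_1\beta,\qquad \mathbb E_n(Z_z+2)_+^k\le C_1\beta\quad(k=2,4).\tag{3}
$$
If $u\ge1$, $2\kappa^2u\le K\le M$ and $\|y-z\|\ge Ka$, then (R1) and (R3) give
$$
\mathbb P^n\{Z_y>-u,\ Z_z>-u\}\le\Big(1-\epsilon-\frac{K/\kappa-2\kappa u}{N}\Big)^n\le2\beta\,e^{\kappa u-K/(2\kappa)}.\tag{4}
$$

*Step 1: $\nu$ has a cluster.* On $A$ we have $\int(Z_y+1)_+\,d\nu>1$. Hence
$$
\beta<\iint\mathbb E_N\big[(Z_y+1)_+(Z_{y'}+1)_+\big]\,d\nu(y)\,d\nu(y').
$$
The integrand is at most $C_1\beta$. By Hölder's inequality, it is also at most
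$$
(C_1\beta)^{1/2}\,\mathbb P^N\{Z_y>-1,\ Z_{y'}>-1\}^{1/2}.
$$
By (4), this is at most $\beta/2$ when $\|y-y'\|\ge K_0a$, for some $K_0=K_0(\kappa)$. Therefore some ball of radius $K_0a$, with center $z_0\in\Delta$, has $\nu$-mass at least $q=1/(2C_1)$.

Given $K_1\ge1$, put $K_2=K_0+(K_1+1)/q$. Let $\nu_1$ and $\nu_2$ be $\nu$ conditioned on $\{\|y-z_0\|\le K_2a\}$ and on its complement. Then $\nu$ is proportional to $\nu_1+w\nu_2$, with $0\le w\le1/q$. The mean $b$ of $\nu_1$ satisfies
$$
\|b-z_0\|\le\big(qK_0+(1-q)K_2\big)a=(K_2-K_1-1)a.
$$
Take $M\ge8K_2^2$, and let $z,\vartheta,v$ be given by (R5) for $\nu_1$. The atoms of $\nu_1$ are within $2K_2a$ of $z$. The atoms of $\nu_2$ are at distance at least $K_1a$ from $z$. Set
$$
Z=Z_z,\qquad T=\int Z_y\,d\nu_1,\qquad Y=\int Z_y\,d\nu_2,\qquad \gamma=\frac vM\le\frac{4K_2^2}{M}\le\frac12,
$$
with $Y=-2$ if $w=0$. Then $A=\{T+wY>0\}$. Applying (R5) at the sample nearest to $z$ gives
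$$
T\le\vartheta Z+\gamma.\tag{5}
$$

Given $\eta>0$, we can choose $K_1=K_1(\kappa,\eta)$ so that
$$
\mathbb E_{N-1}\big[(Y+2)_+;\ Z>-4Y_+/q\big]\le\eta\beta.\tag{6}
$$
Indeed, fix $u\ge1$. By (3) and Jensen's inequality, the part where $Y+2>u$ contributes at most $C_1\beta/u$. On the remaining part, $Z>-4u/q$. By Jensen's and the Cauchy–Schwarz inequalities, that part contributes at most
$$
(C_1\beta)^{1/2}\int\mathbb P^{N-1}\{Z_y>-2,\ Z>-4u/q\}^{1/2}\,d\nu_2(y).
$$
Choose $u$ large, and then choose $K_1$ by (4).

*Step 2: an exceptional event.* Put
$$
h=4\max(\gamma,wY_+),\qquad B=\{-h<Z\le\min(h,1)\}.
$$
Deleting a sample cannot decrease $h$ or $Z$. Suppose that $B$ occurs and that $\delta_j$ is nearest to $z$. Let $h'$ and $Z'$ be computed without $\delta_j$. Then
$$
-h'<\xi_z(\delta_j)\le\min(h',1),\qquad Z'>-h'.
$$
Sum over $j$, condition on the other samples, and apply (R1). With (3) and (6), this gives
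$$
\mathbb P^N(B)\le\kappa\,\mathbb E_{N-1}[h;\ Z>-h]\le4\kappa\,(C_1\gamma+\eta w)\,\beta.\tag{7}
$$

Define two subsets of $\{Z>0\}$:
$$
E_1=\{0<Z\le qw/2,\ Y\le-1\},\qquad E_2=\{0<Z\le1,\ T\le\gamma-Z\}.
$$
Outside $B$, we have $|Z|\ge h$ whenever $Z\le1$. Hence, outside $B$:

- If $Z\le0$, then (5) gives $T+wY\le Z/2+h/2\le0$.
- On $E_1$, (5) gives $T+wY\le5Z/4-w\le0$.
- On $E_2$, we have $T+wY\le h/2-Z\le0$.

It follows that
$$
\mathbb P^N(A)\le\mathbb P^N\{Z>0\}-\max_{i=1,2}\mathbb P^N(E_i)+\mathbb P^N(B).\tag{8}
$$
For $\eta$ small and $M$ large, (7) is at most $\beta/2$. Since $\mathbb P^N(A)>\beta$, we obtain $\mathbb P^N\{Z>0\}\ge\beta/2$. In particular, $\mathbb P\{\xi_z>0\}\ge1/4$. By (R1), for $M\ge8\kappa$ and every $n\le N$,
$$
\mathbb P\{\xi_z>1\}^n\ge\frac\beta2\Big(1-\frac{4\kappa}N\Big)^N\ge c\beta.\tag{9}
$$

*Step 3: the effect of distant atoms.* Let $u=qw/2\le1$. Consider the event that exactly one sample has $0<\xi_z\le u$ and all others have $\xi_z>1$. By (R4) and (9), it shows that $\mathbb P^N\{0<Z\le u\}\ge cu\beta$.

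Deleting the nearest sample as in Step 2, and using (6), gives
$$
\mathbb P^N\{0<Z\le u,\ Y>-1\}\le\kappa u\,\mathbb P^{N-1}\{Z>0,\ Y>-1\}\le\kappa\eta u\beta.
$$
For $\eta$ small, we conclude that
$$
\mathbb P^N(E_1)\ge cw\beta.\tag{10}
$$

*Step 4: the effect of nearby atoms.* For each atom $y$ of $\nu_1$, put $k_y=\|y-z\|/a\le2K_2$ and take $\Delta_y^\pm$ from (R4). Fix $\delta'$ with $u'=\xi_z(\delta')\in(0,1]$. Define
$$
S=\{y:\ \delta'\in\Delta_y^+,\ u'\le k_y/(2\kappa)\},\qquad \sigma=\nu_1(S),\qquad u=\frac{\sigma u'}{4\kappa^2}<u'.
$$
Suppose that $\sigma>0$, and let $G(\delta)=\nu_1\{y\in S:\delta\in\Delta_y^-\}\in[0,\sigma]$.

By (R1), the shell $\{0<\xi_z\le u\}$ has mass at most $\kappa u/N$. By (R4), the integral of $G$ over this shell is at least $\sigma u/(\kappa N)$. Therefore $G\ge\sigma/(2\kappa^2)$ on a part of the shell of mass at least $u/(2\kappa N)$.

Take $\delta$ in that part. For each $y$ counted by $G(\delta)$, (R4) gives $\xi_y(\delta)-\xi_y(\delta')\ge k_y/\kappa-u'\ge u'$. Since $u'G(\delta)\ge2u\ge2\xi_z(\delta)$, (R5) gives
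$$
\int\min\{\xi_y(\delta),\xi_y(\delta')\}\,d\nu_1(y)\le\xi_z(\delta)+\gamma-u'G(\delta)\le\gamma-\xi_z(\delta).
$$
Thus $E_2$ occurs if two samples form such a pair $(\delta,\delta')$ and all others have $\xi_z>1$. These events are disjoint for different ordered pairs of indices.

Regard $\sigma$ and $u'$ as functions of $\delta'$. By (9), Fubini's theorem and (R4),
$$
\mathbb P^N(E_2)\ge c\beta N\int_{\{0<u'\le1\}}\sigma u'\,d\mathbb P(\delta')
\ge c\beta\int\min\Big(\frac{k_y}{2\kappa},1\Big)^2d\nu_1(y)
\ge\frac{cv\beta}{K_2^2}.\tag{11}
$$

*Step 5: conclusion.* Inserting (7), (10) and (11) into (8) gives
$$
\frac{\mathbb P^N(A)}\beta\le1-c\Big(w+\frac v{K_2^2}\Big)+C\Big(\eta w+\frac vM\Big).
$$
In addition to the earlier requirements, take $\eta\le c/C$ and $M\ge CK_2^2/c$. The right side is then at most $1$, which is a contradiction. $\Box$

### B. Convex bodies and spheres

We verify regularity in two cases, both with $m\ge2$.

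**Case (a).** $\Delta$ is a compact convex set with nonempty interior, and $\mathbb P$ has a density on $\Delta$ lying between two positive constants.

**Case (b).** $\Delta$ is the unit sphere of $\mathbb R^m$, and $\mathbb P$ is uniform.

Put $\lambda=N\epsilon$. In both lemmas below, $\kappa$ does not depend on $M$.

**Lemma 2.** In case (a), there are $\kappa$ and $r_0>0$, depending only on $(\Delta,\mathbb P)$, with the following property. For every $M$ there is $\lambda_0$ such that $(\mathbb P,r,N)$ is $(\kappa,M)$-regular whenever $r\le r_0$ and $\lambda\ge\lambda_0$.

*Proof:* Here the constants $c,C$, and those implicit in $\asymp$, depend only on $(\Delta,\mathbb P)$.

Since $\Delta$ is convex and contains a ball, each $z\in\Delta$ is the apex of a circular sector in $\Delta$ of fixed opening and fixed radius $r_1$. Since $m\ge2$, every unit linear functional varies by at least a fixed amount over the directions of this sector. So there is $c_0\in(0,1]$ such that, for every $z\in\Delta$ and unit vector $e$, there are sets $\Omega^\pm$ of unit vectors, of surface measure at least $c_0$, with
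$$
z+[0,r_1]\Omega^\pm\subset\Delta,\qquad e^\top(\theta'-\theta)\ge2c_0\quad(\theta\in\Omega^-,\ \theta'\in\Omega^+).\tag{12}
$$
In particular, $\epsilon\asymp r^m$ for $r\le r_1$. Choose $r_0\le r_1/2$ so that $\epsilon\le1/2$ for $r\le r_0$. Set
$$
\tau=r^2/\lambda,\qquad a=r/\lambda .
$$
Then $Nr^{m-2}\tau=Nr^{m-1}a\asymp1$. Take $\lambda_0=\max(M,2/c_0)$, so that $N\ge\lambda\ge M$.

(R1) The shell in question has volume at most $Cr^{m-2}\tau u$.

(R2) For $r<\rho\le D$, the sector in (12) gives
$$
\mathbb P\{r<\|\delta-z\|\le\rho\}\ge cr^{m-1}(\min(\rho,r_1)-r)\ge cr^{m-1}(\rho-r).
$$
Hence $U=(R(z)-r)_+/a$ satisfies $\mathbb P^{N-1}\{U>u\}\le2\beta e^{-cu}$ for all $u>0$. Now use $(Z_z)_+=2U+U^2/\lambda$.

(R3) Write $y=z+\ell e$ with $\|e\|=1$. For $\delta=z+\rho\theta$, let
$$
\psi(\rho,\theta)=\|\delta-y\|^2-r^2=\rho^2-r^2-2\rho\ell\,e^\top\theta+\ell^2 .
$$
By (12), on at least one of $\Omega^\pm$ the function $\psi(r,\cdot)$ has constant sign and modulus at least $2c_0r\ell$. For $|\rho-r|\le c_0\min(\ell,r)/5$,
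$$
|\psi(\rho,\theta)-\psi(r,\theta)|\le|\rho-r|(3r+2\ell)\le c_0r\ell .
$$
So the corresponding piece of the sector lies entirely inside, or entirely outside, the ball of radius $r$ about $y$. Its outer part $\rho>r$ in the first case, or its inner part $\rho\le r$ in the second, lies in one of the two balls and misses the other. Each ball has mass at least $\epsilon$. Their union therefore has mass at least
$$
\epsilon+cr^{m-1}\min(\ell,r)\ge\epsilon+cK/N,
$$
because $Ka\le\min(\ell,r)$.

(R4) Write $y=z+\ell e$ again, with $e$ arbitrary if $y=z$. Let $\Delta^\pm$ consist of the points $z+\rho\theta$ with $\rho>0$, $\theta\in\Omega^\pm$ and $0<\xi_z\le1$. Polar coordinates give the required lower bound on their mass. On these sets, $r<\rho\le r+a$. The difference in (R4) equals
$$
\frac{2\ell\,e^\top(\delta'-\delta)}\tau\ge\frac{2\ell(2c_0r-2a)}\tau\ge\frac{2c_0\ell}a .
$$

(R5) Take $z=b$, which lies in $\Delta$ by convexity. Then $\int\xi_y\,d\mu=\xi_z+a^2v/\tau=\xi_z+v/\lambda$. $\Box$

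**Lemma 3.** In case (b), there is an absolute $\kappa$ with the following property. For every $M$ there is $\lambda_0$, independent of $m$, such that $(\mathbb P,r,N)$ is $(\kappa,M)$-regular whenever $\epsilon<1/2$ and $\lambda\ge\lambda_0$.

*Proof:* The variable $t=z^\top\delta$ has density $p(t)\propto(1-t^2)^{(m-3)/2}$. Put $s=1-r^2/2\in(0,1)$, so that $\epsilon=\int_s^1p$. We have
$$
\frac{\epsilon}{p(s)}\le(1-s^2)\min\Big\{\frac1{(m-1)s},\ \frac2{\sqrt{m-1}}\Big\}.\tag{13}
$$
For the first bound, insert the factor $t/s\ge1$ in the integral. For the second, substitute $1-t^2=(1-s^2)(1-u^2)$. Then $dt\le(1-s^2)\,du$, and the Wallis integral $\int_0^1(1-u^2)^{(m-3)/2}du$ is at most $2/\sqrt{m-1}$.

Set
$$
\tau=\frac2{Np(s)},\qquad a=\tau\sqrt{\frac{m-1}{1-s^2}} .
$$
By (13) and $1-s^2\le r^2$,
$$
a\le4/\lambda,\qquad a^2s/\tau\le2/\lambda,\qquad \tau\le4r^2/\lambda.\tag{14}
$$

Below, $o(1)$ refers to $\lambda\to\infty$ with $M$ fixed, uniformly in all other parameters. If $\xi_z(\delta)=u\in[0,M]$, then $t=s-\tau u/2$ and
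$$
\frac{1-t^2}{1-s^2}=1+\frac{ua^2s/\tau-a^2u^2/4}{m-1}=1+\frac{o(1)}{m-1}.
$$
Hence $\xi_z$ has density $(1+o(1))/N$ on $[0,M]$.

Write $\delta=tz+\sqrt{1-t^2}\,\theta$, where $\theta$ is uniform on the unit sphere of $z^\perp$ and independent of $t$. Let $\|y-z\|=ka$ with $k\le M$. Let $e$ be the unit direction of the projection of $y$ on $z^\perp$, chosen arbitrarily if $y=z$.

The variable $\zeta=\sqrt{m-1}\,e^\top\theta$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb P\{\pm\zeta\ge1/2\}\ge3/32$. On $\{0\le\xi_z\le M\}$,
$$
\xi_y-\xi_z=\frac{k^2a^2t}\tau-2k\zeta\sqrt{1-\frac{k^2a^2}4}\sqrt{\frac{1-t^2}{1-s^2}}
=-k\big[(2+o(1))\zeta+o(1)\big].\tag{15}
$$

(R1) The distance $\|\delta-z\|$ has density proportional to $\rho^{m-2}(1-\rho^2/4)^{(m-3)/2}$. This density is non-decreasing on $[0,\sqrt2]$ and equals $rp(s)$ at $r$. With $\rho^2=(r^2-\tau u)_+$, we get
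$$
\mathbb P\{-u<\xi_z\le0\}\le rp(s)(r-\rho)\le p(s)\tau u=2u/N.
$$
The density estimate for $\xi_z$ handles positive values.

(R2) The density of the distance is log-concave for $m\ge3$ and increasing for $m=2$. Its hazard rate is therefore non-decreasing. So $U=Nrp(s)(R(z)-r)_+$ satisfies $\mathbb P^{N-1}\{U>u\}\le2\beta e^{-u/2}$. Now use $(Z_z)_+=U+\tau U^2/(4r^2)$ and (14).

(R3) The mass of the union of two equal caps is non-decreasing in the distance between their centers. To see this, condition on the length of the projection of $\delta$ onto a plane containing the centers, which turns the caps into equal arcs. We may thus assume $\|y-z\|=Ka$. By (15), $\xi_y\le0$ on $\{0<\xi_z\le K/2,\ \zeta\ge1/2\}$ for large $\lambda$. This set has mass at least $(1-o(1))\,3K/(64N)$.

(R4) Take $\Delta^\pm=\{0<\xi_z\le1,\ \pm\zeta\ge1/2\}$ and apply (15).

(R5) We have $1-\|b\|\le1-\|b\|^2\le M^2a^2$, which is at most $\min(a,1/2)$ for large $\lambda$. Take $z=b/\|b\|$ and $\vartheta=\|b\|$. Then $a^2v=2(1-\vartheta)$, and
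$$
\int\xi_y\,d\mu=\vartheta\xi_z+\frac{2s(1-\vartheta)}\tau\le\vartheta\xi_z+\frac{2v}\lambda
$$
by (14). $\Box$

We can now state the main result.

**Theorem 3.** In cases (a) and (b), there are $\beta_0>0$ and $r_0>0$ such that, for every $d\ge1$, every $N$ and every $0<r<r_0$,
$$
W_{\rm con}=(1-\epsilon)^N\qquad\text{whenever}\qquad(1-\epsilon)^N\le\beta_0 .
$$
In case (a), $\beta_0$ and $r_0$ depend only on $(\Delta,\mathbb P)$. In case (b), $r_0=2$ and $\beta_0$ is an absolute constant.

*Proof:* Proposition 1 gives $W_{\rm con}\ge\beta$. For the upper bound, take $\kappa$ from Lemma 2 or Lemma 3, take $M(\kappa)$ from Proposition 2, and take the corresponding $\lambda_0$. Put $\beta_0=4^{-\lambda_0}$.

If $\epsilon\le1/2$, then $\beta\ge4^{-N\epsilon}$, so $\beta\le\beta_0$ implies $\lambda\ge\lambda_0$. Propositions 1 and 2 then give $W_{\rm con}\le\beta$ in case (a), and in case (b) with $\epsilon<1/2$.

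It remains to treat case (b) with $\epsilon\ge1/2$, where $s=1-r^2/2\le0$. Let $b$ be the mean of $\nu$. If $\int R\,d\nu>r$, then $\int\|\delta_j-y\|^2d\nu(y)>r^2$ for every $j$, which means $b^\top\delta_j<s$. Hence $b\ne0$, and $z=b/\|b\|$ satisfies $z^\top\delta_j<s$ for every $j$. This event has probability $\beta$. $\Box$

**Corollary 1.** In case (a) or (b), fix $0<r<r_0$ and $0<\bar\beta\le\beta_0$. Consider the requirement that
$$
\mathbb P^N\{J^\star-g_N\le L_{SP}L_\delta r\}\ge1-\bar\beta
$$
for every program with $d$ variables satisfying Assumptions 1 and 3. For each $d$, the smallest $N$ meeting this requirement is exactly
$$
\left\lceil\frac{\log\bar\beta}{\log(1-\epsilon)}\right\rceil .
$$

*Proof:* At this $N$ we have $\beta\le\bar\beta\le\beta_0$, so Theorem 3 applies. At every smaller $N$, Proposition 1 gives $W_{\rm con}\ge\beta>\bar\beta$. $\Box$

The corresponding sample size from [1, Corollary 2] has $\log(\bar\beta/d)$ in the numerator.

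**Remark 1.** In case (b), the standard convexity bound for dependent sums [10] covers the confidence levels that Theorem 3 leaves out, with a loss. The monotone hazard rate gives $\chi>0$ such that $\mathbb P^N\{R(y)>r+u\}\le\beta e^{-\chi u}$ for all real $u$. Hence $\mathbb E_N(1+\chi(R(y)-r))_+\le e\beta$. Jensen's and Markov's inequalities give $W_{\rm con}\le e\beta$ for all $N$ and $0<r<2$.

## V. Illustrative examples

The first example shows that Theorem 3 needs a threshold. Let $\mathbb P$ be uniform on the unit circle, as in the example of [1], and let $d=2$. Let $\nu$ give equal weights to two antipodal points $y_1,y_2$.

Let $N\to\infty$ with $N\epsilon\to\lambda$. The pair $(NR(y_1)/\pi,\,NR(y_2)/\pi)$ converges in law to two independent standard exponential variables, and $Nr/\pi\to\lambda$. Therefore
$$
\mathbb P^N\Big\{\int R\,d\nu>r\Big\}\to(1+2\lambda)e^{-2\lambda},\qquad \beta\to e^{-\lambda}.
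$$
The first limit is larger for $0<\lambda\le1.25$. So the constant of case (b) must satisfy $\beta_0\le e^{-1.25}<0.29$.

The second example shows that lower bounds on the mass of balls, which are all that [1] assumes, do not suffice. Fix $d\ge2$ and $\varrho=1/(4d^2)$. Starting from $[0,1]$, repeatedly replace each interval by $d$ equally spaced subintervals of relative length $\varrho$, keeping both endpoints. Let $\Delta$ be the resulting Cantor set, and let $\mathbb P$ give mass $d^{-k}$ to each interval of level $k$.

Take $r=2\varrho^k$ with $k\ge1$. Distinct intervals of level $k$ are at distance at least $\varrho^{k-1}/d=2dr$, so $\epsilon=d^{-k}$. Let $\nu$ be uniform on $d$ points of $\Delta$ in distinct intervals of that level. If one of these intervals receives no sample, then $\int R\,d\nu\ge2r$. By Proposition 1, formula (1) and Lemma 1,
$$
W_{\rm con}=W_{\rm val}=\Phi(\epsilon;d,N)\qquad\text{for every }N.
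$$
For this distribution, the refined bound of [1] is optimal even under Assumption 3, at arbitrarily small radii and arbitrarily high confidence.

## VI. Conclusions

The two continuity hypotheses in [1] lead to different worst cases. For uniform sampling on a sphere with room for $d$ disjoint caps, a Lipschitz value function yields exactly the inclusion–exclusion bound $\Phi(\epsilon;d,N)$. With Lipschitz constraints and a Slater point, the worst case is exactly $(1-\epsilon)^N$ at sufficiently high confidence. The latter formula holds for uniform sampling on all spheres and, at small radii, for densities bounded above and below on convex bodies of dimension at least two. The best threshold $\beta_0$ remains open: our proof gives a very small value, while the circle example only rules out values above $0.29$.
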